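# Exact Error Exponents of the Joint MLE in Large-Scale Structured Latent Attribute Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured latent attribute models explain the responses of $N$ subjects to $J$ items through $K$ binary attributes and a binary loading matrix $\mathbf Q$. Gu and Xu (2023) proved that the joint maximum likelihood estimator (MLE) recovers the attribute profiles and the rows of $\mathbf Q$ at a rate of about $J^{-1/2}$, provided all $2^K$ profiles occur in the sample. We prove that both errors are exponentially small, under weaker assumptions that let $K$ grow polynomially. Under a further regularity condition we determine the exact error exponent for every subject and every item. This yields sharp thresholds for exact recovery. The joint MLE attains the minimax exponent for the profiles, and one refitting step attains it for $\mathbf Q$. For the DINA model we also show that our growth condition cannot be weakened by more than logarithmic factors.

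## 1 Introduction

**Discrete Latent Attributes with Unknown Loadings.** A structured latent attribute model (SLAM) assigns each subject a binary profile, such as a list of mastered skills. Each item depends on a few coordinates of this profile, and the $\mathbf Q$-matrix records which ones. The DINA model (Junker and Sijtsma, 2001) and the GDINA model (de la Torre, 2011) are the standard examples. The joint MLE estimates the profiles, the $\mathbf Q$-matrix and the item parameters together, without modeling a distribution on the $2^K$ profiles.

**Existing Guarantees.** Theorem 1 of Gu and Xu (2023) bounds the fractions of wrong profiles and of wrong rows of $\mathbf Q$. With fixed $K$ and fixed signal strength, both bounds are $J^{-1/2}$ up to logarithms. The theorem requires $2^K\le N$ and does not give exact recovery. It is the guarantee invoked in the recent application of Liu, Xu and Gu (2026), where $K=28$ and $N=2765$. Similar polynomial rates are known for latent class models (Zeng, Gu and Xu, 2023) and for least squares classification with known $\mathbf Q$ (Cui, Liu and Xu, 2025).

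Sharper results exist for neighboring models. For unstructured latent class models, Lyu and Gu (2025) obtain an exponential rate by spectral clustering followed by a likelihood step. They need every class to be well populated, and their model has no $\mathbf Q$-matrix. Gu, Huang and Xu (2026) prove exact recovery of binary features by a spectral method. Their response mean is additive in the features, which excludes the interactions in the DINA and GDINA models.

**Our Contributions.** We study the estimator of Gu and Xu (2023), with $\mathbf Q$ and the item parameters unknown.

1. We replace both polynomial rates by exponential ones (Theorem 1). The result covers every regime in which the earlier theorem gives consistent profiles. With fixed signal strength and a balanced test, it allows $K=o(\min\{\sqrt J,\,N/\log^2N\})$.
2. We find the exact exponent, including its leading constant, of the error probability of each profile and of each row of $\mathbf Q$. This gives sharp thresholds for exact recovery by the joint MLE (Theorem 2). We also determine the minimax exponents (Theorem 3).
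3. We show that the joint MLE in the DINA model can be inconsistent when $K\gg\sqrt J$, and also when $K\gg N$ (Theorem 4).

Section 2 describes the models. Section 3 states the error bounds and Section 4 their converses. Section 5 lists what remains open. All proofs are in the Supplement.

## 2 Setup of the Models

**Formulation and Examples.** Let $K\ge2$. Subject $i$ has a fixed profile $a_i\in\{0,1\}^K$, the $i$th row of $\mathbf A$. Item $j$ has a loading vector $q_j$, the $j$th row of $\mathbf Q$. Its support $S_j$ satisfies $1\le |S_j|\le K_0$ for a constant $K_0\ge2$. The item is *pure* if $|S_j|=1$. The responses are independent, with
$$r_{ij}\sim\mathrm{Bernoulli}(P_{ij}),\qquad P_{ij}=\theta_{j,a_i}.$$
Each nonempty $S\subseteq[K]$ divides $\{0,1\}^K$, and hence the subjects, into *$S$-classes*. The probability $\theta_{j,\alpha}\in[0,1]$ is constant on each $S_j$-class.

**Example 1 (Two-parameter model).** The upper $S$-class is $\{\alpha:\prod_{k\in S}\alpha_k=1\}$, and the lower class is its complement. Their probabilities satisfy $\theta_j^+\ge\theta_j^-$. This is the DINA model. The DINO model reduces to it by complementing responses and attributes.

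**Example 2 (Multi-parameter model).** Two profiles are in the same $S$-class when they agree on $S$. The $2^{|S|}$ class probabilities are unrestricted. This is the GDINA model.

**Notation.** Let $r_j$ and $P_j$ be the $j$th columns of $(r_{ij})$ and $\mathbf P=(P_{ij})$, and let $\theta_\alpha=(\theta_{j,\alpha})_{j\le J}$. For a profile matrix $\mathbf A'$, let $\mathcal M(\mathbf A',S)\subseteq[0,1]^N$ be the set of probability vectors that an item with support $S$ can produce. For $x,y\in[0,1]^n$ define
$$\ell(x;y)=\sum_i\{x_i\log y_i+(1-x_i)\log(1-y_i)\},\qquad D(x\|y)=\ell(x;x)-\ell(x;y),$$
$$\mathrm{Ch}(x,y)=-\min_{0\le t\le1}\sum_i\log\{x_i^{1-t}y_i^t+(1-x_i)^{1-t}(1-y_i)^t\}.$$
The last two are the Kullback–Leibler divergence and the Chernoff (1952) information of product Bernoulli laws. All norms are Euclidean.

## 3 The Joint MLE and Its Error Exponents

**Definition of the Estimator.** Let $\mathcal S_j=\{S\subseteq[K]:1\le|S|\le B_j\}$. A joint MLE is any maximizer of
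$$\sum_{j=1}^J\ell(r_j;y_j)\quad\text{over}\quad \mathbf A'\in\{0,1\}^{N\times K},\quad S'_j\in\mathcal S_j,\quad y_j\in\mathcal M(\mathbf A',S_j').$$
We write $\hat{\mathbf A}$, $\hat{\mathbf Q}$, $\hat S_j$ and $\hat{\mathbf P}$ for the resulting estimates.

In the multi-parameter model we take $B_j=|S_j|$, as Gu and Xu (2023) do. In the two-parameter model we take $B_j=K_0$. Their choice $B_j=\infty$ is also covered under condition (1) below, which their assumptions imply.

The likelihood is invariant under *relabelings*. These are permutations of the attributes, combined in the multi-parameter model with complementation of attributes. We always relabel the estimator so that $\hat{\mathbf A}$ differs from $\mathbf A$ in the fewest entries.

**Exponential Error Bounds.** We consider a sequence of models with $N,J\to\infty$. The quantities $K$, $\beta$ and $\delta$ may vary along the sequence.

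**Assumption 1.** For every $j$ and every $k\in S_j$, there are profiles $\alpha,\alpha'$ differing only in coordinate $k$ with $(\theta_{j,\alpha}-\theta_{j,\alpha'})^2\ge\beta>0$.

**Assumption 2.** Every attribute has at least $m=J\delta$ pure items. For a constant $p>0$, every pattern on every set of at most $2K_0$ attributes is carried by at least $pN$ subjects. If $B_j=\infty$, we also require
$$\#\{i:a_i=\alpha\}\ge4pN2^{-K}\quad\text{for all }\alpha\in\{0,1\}^K.\tag{1}$$

Assumption 1 lets different classes share a probability, as happens when main effects are equal. With bounded $B_j$, Assumption 2 concerns only low-order margins of $\mathbf A$, so almost all profiles may be absent from the sample. The growth condition is stated through
$$\rho=\frac1{\beta\delta}\left(\frac{K+\log J}{J}+\frac{\log^2N}{N}\right).$$

**Theorem 1 (Exponential rates).** *In either model, suppose that Assumptions 1 and 2 hold and that $\rho\to0$. There are constants $c,C>0$, depending only on $K_0$ and $p$, such that the following hold for all large $N,J$.*

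*(a)* $\displaystyle \frac1{NJ}\,\mathbb E\|\hat{\mathbf P}-\mathbf P\|^2\le \frac CN+e^{-cJ\delta\beta}.$

*(b)* $\displaystyle \frac1N\sum_{i=1}^N\mathbb P(\hat a_i\ne a_i)\le e^{-cJ\delta\beta}\quad\text{and}\quad \max_{j}\,\mathbb P(\hat q_j\ne q_j)\le e^{-cN\beta}.$

**Remark 1 (Comparison with Gu and Xu, 2023).** Let $M$ be the average entry of $\mathbf P$, let $p_N\ge\epsilon2^{-K}$ be the smallest profile frequency, and let $\gamma_J=(\log J)^{1+\epsilon}\sqrt{MK/J}$. Their theorem gives error fractions $o_P(\gamma_J/(\beta\delta))$ for $\mathbf A$ and $o_P(\gamma_J/(\beta p_N))$ for $\mathbf Q$. Their assumptions imply ours, including (1), with $p=\epsilon4^{-K_0}$.

Their bound for $\mathbf A$ gives consistency only if $\gamma_J=O(\beta\delta)$, and in that case $\rho\to0$. Indeed, their scaling conditions $\sqrt J=O(\sqrt MN^{1-c})$ and $K=o(MJ\log J)$ give $\log^2N/N+K/J=o(\gamma_J)$. Also $M\ge p\beta\gtrsim\gamma_J$ forces $MJ\to\infty$, so $\log J/J=o(\gamma_J)$.

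The squared error in part (a) of their theorem is at most the sum of the two error fractions. It is therefore exponentially small as well.

**Exact Exponents.** To identify the constants we add one condition.

**Assumption 3.** For a constant $\kappa>0$, we have $\theta_{j,\alpha}\in[\kappa,1-\kappa]$ and $|\theta_{j,\alpha}-\theta_{j,\alpha'}|\le\sqrt\beta/\kappa$ for all $j,\alpha,\alpha'$. In the multi-parameter model, $|S_j|<K$ for all $j$.

The bound on differences is automatic when $\beta$ is constant. For $x\in[0,1]^N$ put
$$G_{j,S}(x)=\max_{y\in\mathcal M(\mathbf A,S)}\ell(x;y)-\max_{y\in\mathcal M(\mathbf A,S_j)}\ell(x;y).$$
The exponents of subject $i$ and of item $j$ are
$$I_i=\min_{\alpha\ne a_i}\mathrm{Ch}(\theta_{a_i},\theta_\alpha),\qquad 
\mathcal E_j=\min_{S\in\mathcal S_j\setminus\{S_j\}}\ \min_{x:\,G_{j,S}(x)\ge0}D(x\|P_j).$$
Thus $\mathcal E_j$ is the divergence from the truth to the nearest data on which a wrong support fits at least as well. By Jensen's inequality, $x$ may be taken constant on the intersections of $S$-classes with $S_j$-classes. The inner minimum therefore involves at most $4^{K_0}$ variables.

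**Theorem 2 (Exact exponents and thresholds).** *In either model, suppose that Assumptions 1–3 hold and that $\rho\to0$.*

*(a) Uniformly in $i$, $\ \mathbb P(\hat a_i\ne a_i)=\exp\{-(1+o(1))I_i\}$.*

*(b) Uniformly in $j$, $\ \mathbb P(\hat q_j\ne q_j)=\exp\{-(1+o(1))\mathcal E_j\}$, and $\mathcal E_j\asymp N\beta$.*

*(c) For any fixed $\eta\in(0,1)$,*
$$\sum_ie^{-(1-\eta)I_i}\to0\ \Longrightarrow\ \mathbb P(\hat{\mathbf A}=\mathbf A)\to1,\qquad 
\sum_ie^{-(1+\eta)I_i}\to\infty\ \Longrightarrow\ \mathbb P(\hat{\mathbf A}=\mathbf A)\to0.$$
*The same two implications hold for $\hat{\mathbf Q}$, with $(\mathcal E_j)$ in place of $(I_i)$.*

Each profile is thus estimated with the exponent of the likelihood classifier that knows $\mathbf Q$ and all item parameters. Each row of $\mathbf Q$ is estimated with the exponent of the MLE that knows $\mathbf A$. Neither statement needs the other matrix to be recovered exactly.

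**Example 3 (Explicit thresholds).** Take the two-parameter model with $B_j=K_0$. Let $\nu_j$ be the fraction of subjects in the upper $S_j$-class. Let $\lambda_j$ be the largest sample correlation between the indicator of this class and that of the upper class of another $S\in\mathcal S_j$. If $\beta\to0$, then
$$\mathcal E_j=(1+o(1))\,\frac{N\nu_j(1-\nu_j)(\theta_j^+-\theta_j^-)^2(1-\lambda_j)}{4\theta_j^+(1-\theta_j^+)}.\tag{2}$$
Suppose further that $K$ is fixed, all profiles are equally frequent, the test consists of $m$ pure items per attribute, and $\theta_j^\pm=(1\pm\sqrt\beta)/2$. Then $I_i=-\frac m2\log(1-\beta)$ and $\lambda_j=1/\sqrt3$. In the regime of Theorem 2, the thresholds for exact recovery by the joint MLE are
$$m\log\frac1{1-\beta}=2\log N\ \ \text{for }\mathbf A,\qquad N\beta=(6+2\sqrt3)\log J\ \ \text{for }\mathbf Q\text{ when }\beta\to0.$$

**Remark 2 (Sources of the method).** Oracle testing exponents are known for block models (Zhang and Zhou, 2016; Zhou and Amini, 2020) and latent class models (Lyu and Gu, 2025). We borrow from Zhang and Zhou a union bound stratified by Hamming distance and the reduction of a minimax bound to testing. Large deviations of generalized likelihood ratios are treated by Hoeffding (1965) and Li, Liu and Ying (2018). Our first step is the usual Hellinger argument for the MLE (Wong and Shen, 1995).

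The main additional ingredient is that, for a fixed candidate $\mathbf A'$, the likelihoods of different items stay independent after maximizing over supports and parameters. We bound each of them by writing it as a product of predictive probabilities, a device from universal coding (Krichevsky and Trofimov, 1981).

## 4 Optimality and Limits of the Joint MLE

**Theorem 3 (Minimax exponents).** *Assume the conditions of Theorem 2, with bounded $B_j$.*

*(a) Fix the items and a constant $p\le4^{-K_0}/3$, and let $\mathbf A$ range over the matrices satisfying Assumption 2. Let the loss be the fraction of wrong profiles under the best relabeling. The minimax risk is*
$$\exp\{-(1+o(1))I_*\},\qquad I_*=\min_{\alpha\ne\alpha'}\mathrm{Ch}(\theta_\alpha,\theta_{\alpha'}),$$
*whether or not the items are known. The joint MLE attains it.*

*(b) Fix $\mathbf A$ and all items except $j$, and suppose that these alone satisfy Assumption 2. Let item $j$ range over a closed, relabeling-invariant family $\mathcal F$ of items satisfying Assumptions 1 and 3, with at least two distinct supports. Let $I_{\mathcal F}$ be the smallest Chernoff information between the probability vectors of two members with different supports. The minimax error probability for $q_j$ is $\exp\{-(1+o(1))I_{\mathcal F}\}$, whether or not $\mathbf A$ is known. It is attained by refitting item $j$ by maximum likelihood over $\mathcal F$, with the profiles fixed at $\hat{\mathbf A}$.*

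The next result shows that both leading terms of $\rho$ are needed.

**Theorem 4 (Failure outside the range).** *Consider the two-parameter model with $B_j=K_0=2$, $K\le N^2$ and Assumption 2. Let the test consist of $m$ pure items per attribute, so that $\delta=1/K$. Let $\theta_j^\pm=(1\pm\sqrt\beta)/2$ with $\beta\le1/9$. Suppose that one of the following holds.*

*(a) $K/(J\beta\delta)\to\infty$, $m\log N=o(N)$, and at least half of the subjects have the all-zero profile.*

*(b) $1/(N\beta\delta)\to\infty$, $N\beta/\log^2N\to\infty$, $m/N\to\infty$, and at least $\lceil1/\beta\rceil$ subjects have the all-one profile.*

*Then there is a constant $\varepsilon>0$ such that, with probability tending to one, every joint MLE has more than $\varepsilon N$ wrong profiles under every relabeling. Case (a) also holds for $B_j=\infty$.*

The other terms of $\rho$ can be made to vanish by a suitable choice of dimensions. For constant $\beta$ and $\delta=1/K$, Theorems 1 and 4 show that the condition $K=o(\sqrt J)$ has the correct order. The condition $K=o(N/\log^2N)$ is correct up to its logarithm.

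In both cases the likelihood increases when one true attribute is discarded and its column is used to fit noise. By contrast, majority voting with known $\mathbf Q$ is consistent as soon as $m\beta/\log K\to\infty$.

## 5 Discussion

The joint MLE is far more accurate than its known polynomial rates suggest. Under Assumptions 1–3 and $\rho\to0$, not knowing $\mathbf Q$ costs nothing in the exponent for $\mathbf A$, and not knowing $\mathbf A$ costs nothing in the exponent for $\mathbf Q$.

Like Theorem 1 of Gu and Xu (2023), our results concern the global maximizer and not an algorithm for finding it. They also keep the pure items and, in the multi-parameter model, the known row sums of $\mathbf Q$. Theorem 4 applies only to the two-parameter estimator. We do not know whether the multi-parameter estimator tolerates a larger $K$, or whether the logarithms in $\rho$ can be removed.

---

# Supplement: Technical Proofs

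Sections S.1–S.4 prove Theorems 1–4, and Section S.5 proves the lemmas. Constants $c,C$ depend only on $K_0$ and $p$, and on $\kappa$ where Assumption 3 is in force. Inequalities are asserted for all large $N,J$. The condition $\rho\to0$ means that
$$m\beta\gg K+\log J\qquad\text{and}\qquad N\beta\delta\gg\log^2N.$$
In particular it gives $K\le1/\delta\le N$.

Define
$$\ell_j(\mathbf A',S)=\max_{y\in\mathcal M(\mathbf A',S)}\ell(r_j;y),\qquad \ell_j(\mathbf A')=\max_{S\in\mathcal S_j}\ell_j(\mathbf A',S),\qquad \ell_j^*=\ell_j(\mathbf A,S_j).$$
Let $\ell(\mathbf A')$ and $\ell^*$ be the sums of the last two quantities over $j$.

The maximizing $y$ consists of the class means. The one exception is the two-parameter model with class means in the wrong order, where $y$ is the overall mean. Hence, for fixed $\mathbf A'$ and $S$, the fit takes at most $N^{C_0}$ values, where $C_0$ depends only on $K_0$. Also $|\mathcal S_j|\le N^C$ whenever $K\le N^2$. For $B_j=\infty$ this holds because (1) forces $2^K\le N$.

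For laws $\pi,\pi'$ on $\{0,1\}$, let $h^2=\sum_r(\sqrt{\pi(r)}-\sqrt{\pi'(r)})^2$. Then $h^2\ge(\pi(1)-\pi'(1))^2$ and $\sum_r\sqrt{\pi(r)\pi'(r)}=1-h^2/2$. So for fixed $y$,
$$\mathbb Ee^{\ell(r_j;y)-\ell(r_j;P_j)}\le1,\qquad \mathbb Ee^{\{\ell(r_j;y)-\ell(r_j;P_j)\}/2}\le e^{-\|y-P_j\|^2/2}.\tag{S.1}$$
Summing over the possible fits and using $\ell_j^*\ge\ell(r_j;P_j)$ gives
$$\mathbb Ee^{\ell_j(\mathbf A',S)-\ell_j^*}\le N^{C_0},\qquad \mathbb Ee^{\{\ell_j(\mathbf A',S)-\ell_j^*\}/2}\le N^{C_0}e^{-\mathrm{dist}^2(P_j,\mathcal M(\mathbf A',S))/2}.\tag{S.2}$$

We also use a rounding bound. Let item $j$ be pure for attribute $k$, and let $y\in\mathcal M(\mathbf A',S)$ with $S\in\mathcal S_j$. Let $b_i$ be the value of attribute $k$ whose true response probability is nearer to $y_i$, with ties sent to $0$. Then
$$\|y-P_j\|^2\ge\tfrac\beta4\,\#\{i:b_i\ne a_{ik}\}.\tag{S.3}$$
In the two-parameter model, $b$ is constant or $b_i=\prod_{l\in S}a'_{il}$ for all $i$. In the multi-parameter model $|S|=1$, so $b$ is constant, a column of $\mathbf A'$, or the complement of a column.

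Call $\mathbf A'$ *close* if it differs from $\mathbf A$ in at most $pN/2$ rows. Let $d$ be the number of entries in which $\hat{\mathbf A}$ differs from $\mathbf A$.

## S.1 Proof of Theorem 1

Step 1 shows that $\hat{\mathbf A}$ is close, and Step 2 bounds the tail of $d$. Step 3 treats $\hat{\mathbf Q}$, and Step 4 treats $\hat{\mathbf P}$.

**Step 1.** The matrix $\hat{\mathbf P}$ lies in a fixed set of size at most $2^{NK}N^{CJ}\le e^{C\rho Nm\beta}$. Its likelihood is at least that of $\mathbf P$. By (S.1), Markov's inequality and a union bound,
$$\|\hat{\mathbf P}-\mathbf P\|^2\le pNm\beta/8$$
outside an event of probability at most $e^{-cNm\beta}$. Suppose this inequality holds.

For each $k$, choose the pure item for $k$ with the smallest squared error. Let $T_k$ be its estimated support and $b^k$ its rounded fit. These $K$ items have total squared error at most $pN\beta/8$. By (S.3), there are at most $pN/2$ pairs $(i,k)$ with $b_i^k\ne a_{ik}$.

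Call subject $i$ *exact* if $b_i^k=a_{ik}$ for all $k$. Every pattern on at most $2K_0$ attributes is carried by an exact subject. Hence no $b^k$ is constant, and no two are equal or complementary.

We claim that each $T_k$ is a singleton. This is automatic in the multi-parameter model. In the two-parameter model $b_i^k=\prod_{l\in T_k}\hat a_{il}$, and there are two cases.

- Let $B_j=K_0$. If $T_k$ were covered by the other sets, at most $K_0$ of them would cover it. An exact subject who has those attributes and lacks attribute $k$ gives a contradiction. So each $T_k$ has an element lying in no other $T_{k'}$. These $K$ elements exhaust $[K]$, so all the sets are singletons.
- Let $B_j=\infty$. By (1), the exact subjects carry at least $\frac78 2^K$ distinct profiles. If some $|T_k|\ge2$, the map $z\mapsto(\prod_{l\in T_{k'}}z_l)_{k'\le K}$ takes at most $2^{K-2}$ values with $k$th coordinate $1$. It then takes at most $\frac34 2^K$ values in total, a contradiction.

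The singletons are distinct, so $(b^1,\dots,b^K)$ is a relabeling of $\hat{\mathbf A}$. Therefore
$$\mathbb P(d>pN/2)\le e^{-cNm\beta}.\tag{S.4}$$

**Step 2.** The next two lemmas need only Assumptions 1 and 2, $K\le N^2$ and $N\beta/\log^2N\to\infty$.

**Lemma 1.** *If $\mathbf A'$ is close and $S\in\mathcal S_j\setminus\{S_j\}$, then $\mathrm{dist}^2(P_j,\mathcal M(\mathbf A',S))\ge pN\beta/4$. Consequently,*
$$\sum_{S\in\mathcal S_j\setminus\{S_j\}}\mathbb Ee^{\{\ell_j(\mathbf A',S)-\ell_j^*\}/2}\le e^{-cN\beta}.$$

**Lemma 2.** *Let $\mathbf A'$ be close, and let $d_j$ be the number of rows in which it differs from $\mathbf A$ on $S_j$. Then*
$$\log\mathbb Ee^{\{\ell_j(\mathbf A')-\ell_j^*\}/2}\le\begin{cases}N^{-1}+Cd_j\log^2N/N&\text{for every item},\\ N^{-1}-c\beta d_j&\text{for a pure item}.\end{cases}$$

Let $\mathbf A'$ have $t$ wrong entries, where $1\le t\le pN/2$. Then every $d_j\le t$, and the $d_j$ of the pure items sum to at least $mt$. By independence across items and Markov's inequality,
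$$\mathbb P\{\ell(\mathbf A')\ge\ell^*\}\le\exp\{J/N+CJt\log^2N/N-cm\beta t\}\le e^{-c_1m\beta t}.$$
There are at most $(eNK/t)^t$ such matrices. Hence $\mathbb P(d=t)\le e^{-c_1m\beta t/2}$ whenever $t\ge eNKe^{-c_1m\beta/2}$. Sum over $t$, add (S.4), and use $m\beta\gg K$. For a constant $c_0>0$ we obtain
$$\mathbb P(d\ge x)\le e^{-c_0m\beta x}\qquad\text{for }\max\{1,Ne^{-c_0m\beta}\}\le x\le N.\tag{S.5}$$
Summing these tails gives $\mathbb E\min(d,N)\le(N+2)e^{-c_0m\beta}$. This proves the first bound in (b). Note also that $Ne^{-c_0m\beta}\le N/J$.

**Step 3.** We use a deterministic perturbation bound.

**Lemma 3.** *If $\mathbf A'$ and $\mathbf A''$ differ in at most $x$ rows, where $0<x\le N/4$, then $|\ell_j(\mathbf A',S)-\ell_j(\mathbf A'',S)|\le x\{4+\log(N/x)\}$ for every $S$.*

Put $d_*=\rho^{-1/2}(N+J)/m$ and $w=5\sqrt\rho\,N\beta$. Then $\max\{1,N/J\}\le d_*\le\sqrt\rho\,N\beta$, so (S.5) gives
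$$\mathbb P(d>d_*)\le\exp\{-c_0\rho^{-1/2}(N+J)\beta\}.\tag{S.6}$$
Since $N/d_*\le\min(N,J)$, we also have
$$d_*\log(N/d_*)\le\rho^{-1/2}(N\log J+J\log N)/m\le\sqrt\rho\,N\beta.$$
Thus $|\ell_j(\hat{\mathbf A},S)-\ell_j(\mathbf A,S)|\le w$ for all $j$ and $S$ on the event $\{d\le d_*\}$.

Let $\Gamma_j=\max_{S\in\mathcal S_j\setminus\{S_j\}}G_{j,S}(r_j)$, which depends only on $r_j$. The support $\hat S_j$ maximizes $\ell_j(\hat{\mathbf A},\cdot)$. So on $\{d\le d_*\}$,
$$\Gamma_j<-2w\ \Longrightarrow\ \hat q_j=q_j,\qquad \Gamma_j>2w\ \Longrightarrow\ \hat q_j\ne q_j.\tag{S.7}$$
Lemma 1 and Markov's inequality give
$$\mathbb P(\Gamma_j\ge-2w)\le e^{w-cN\beta}\le e^{-cN\beta/2}.\tag{S.8}$$
Together, (S.6)–(S.8) prove the second bound in (b).

**Step 4.** Suppose that $d\le pN/2$, $\hat q_j=q_j$ and $\hat a_i=a_i$. Let $\zeta_j$ be the largest deviation of a true class mean of item $j$ from its expectation. Then $\mathbb E\zeta_j^2\le C/N$.

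The class means under $\hat{\mathbf A}$ differ from those under $\mathbf A$ by at most $Cd/N$. Pooling two wrongly ordered means does not increase their largest error. Hence $|\hat P_{ij}-P_{ij}|\le\zeta_j+Cd/N$. In all other cases the error is at most $1$. Part (a) follows from Steps 1–3, because $e^{-cN\beta}\le1/N$. ∎

## S.2 Proof of Theorem 2 and of (2)

**Step 1: the profiles.**

**Lemma 4.** *Let $x,y\in[\kappa,1-\kappa]^n$ with $V=\|x-y\|^2\to\infty$. Let $r$ have independent $\mathrm{Bernoulli}(x_i)$ coordinates, and put $L=\ell(r;y)-\ell(r;x)$. Then $\mathrm{Ch}(x,y)\asymp V$. For every small fixed $\eta>0$, eventually*
$$e^{-\mathrm{Ch}(x,y)-7\eta V}\le\mathbb P(L>\eta V)\le\mathbb P(L\ge-\eta V)\le e^{-\mathrm{Ch}(x,y)+\eta V}.$$

Fix $i$ and $\alpha\ne a_i$. Define $L$ and $V$ as in Lemma 4, with $x=\theta_{a_i}$, $y=\theta_\alpha$ and $r$ the responses of subject $i$. Then $m\beta\le V\le J\beta/\kappa^2$. Let $\hat{\mathbf A}^\alpha$ be $\hat{\mathbf A}$ with row $i$ set to $\alpha$, and put
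$$\hat L=\sum_j\{\ell_j(\hat{\mathbf A}^\alpha,\hat S_j)-\ell_j(\hat{\mathbf A}^{a_i},\hat S_j)\}.$$

**Lemma 5.** *For fixed $\eta,\Lambda>0$, eventually $\mathbb P(|\hat L-L|>\eta V)\le e^{-\Lambda V}$ for all $i$ and all $\alpha\ne a_i$.*

By maximality, $\hat a_i=\alpha$ implies $\hat L\ge0$, and $\hat a_i=a_i$ implies $\hat L\le0$. Therefore
$$\mathbb P(\hat a_i=\alpha)\le\mathbb P(L\ge-\eta V)+e^{-\Lambda V},\qquad \mathbb P(\hat a_i\ne a_i)\ge\mathbb P(L>\eta V)-e^{-\Lambda V}.$$
Apply Lemma 4 and take $\Lambda$ large. Sum the first bound over the $2^K=e^{o(m\beta)}$ values of $\alpha$, and use the second at the minimizer defining $I_i$. Since $I_i\ge cm\beta$ and $\eta$ is arbitrarily small, part (a) follows.

**Step 2: the rows of $\mathbf Q$.** Define $\mathcal E_j(t)$ like $\mathcal E_j$, but with the constraint $G_{j,S}(x)\ge t$.

**Lemma 6.** *Uniformly in $j$, $\mathcal E_j\asymp N\beta$. If $0\le t=o(N\beta)$, then $\mathcal E_j(t)-\mathcal E_j(-t)=o(N\beta)$.*

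Fix $S$, and call the nonempty intersections of $S$-classes with $S_j$-classes *cells*. The value $G_{j,S}(r_j)$ depends only on the cell means. Let $x$ be constant on cells, with integer cell totals. By the method of types (Cover and Thomas, 2006, Theorem 11.1.4), the probability that $r_j$ has these cell means lies between $(N+1)^{-4^{K_0}}e^{-D(x\|P_j)}$ and $e^{-D(x\|P_j)}$.

Now take an arbitrary $x$. Averaging it over cells preserves $G_{j,S}(x)$ and does not increase $D(x\|P_j)$. Rounding the cell totals then moves $x$ by at most $4^{K_0}$ in $\ell_1$-norm. This changes both quantities by $O(\log N)$. Indeed, shrinking a fit as in the proof of Lemma 3, with $\tau=1/N$, costs $O(1)$ and makes $\ell(\cdot\,;y)$ affine with slopes at most $\log N$ in absolute value. Hence
$$\mathbb P(\Gamma_j\ge-2w)\le N^Ce^{-\mathcal E_j(-2w)},\qquad \mathbb P(\Gamma_j>2w)\ge N^{-C}e^{-\mathcal E_j(2w+C\log N)}.$$
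By Lemma 6, both probabilities equal $\exp\{-(1+o(1))\mathcal E_j\}$. Part (b) follows from (S.6) and (S.7).

**Step 3: exact recovery.** The positive statements in (c) are union bounds.

For the converse for $\mathbf Q$, note that the events $\{\Gamma_j>2w\}$ are independent and that the sum of their probabilities diverges. One of them occurs with probability tending to one, and (S.6) and (S.7) apply.

For $\mathbf A$, take the minimizing $\alpha$ for each subject, and choose $\eta'$ small relative to $\eta$. Let $X$ count the subjects with $L>\eta'V$, and let $Y$ count those with $|\hat L-L|>\eta'V$. The variable $X$ is a sum of independent indicators, and $\mathbb EX\to\infty$ by Lemma 4. Lemma 5 with large $\Lambda$ gives $\mathbb EY=o(\mathbb EX)$. Thus $X>Y$ with probability tending to one. On that event some subject has $\hat L>0$ and is misclassified. ∎

**Step 4: formula (2).** Let $\xi_S$ be the centered indicator vector of the upper $S$-class, scaled to unit length. Put $\sigma^2=\theta_j^+(1-\theta_j^+)$. Every cell has at least $pN$ subjects. So a cell-constant $x$ with $\|x-P_j\|^2=O(N\beta)$ has all its coordinates within $O(\sqrt\beta)$ of $\theta_j^+$. Taylor expansion gives
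$$D(x\|P_j)=\frac{\|x-P_j\|^2}{2\sigma^2}+o(N\beta),\qquad G_{j,S}(x)=\frac{\langle x,\xi_S\rangle_+^2-\langle x,\xi_{S_j}\rangle_+^2}{2\sigma^2}+o(N\beta).$$
By Lemma 6, the remainders change the minimum by only $o(N\beta)$.

Without the remainders, the feasible set is the union of the half-spaces $\langle x,\xi_S-\xi_{S_j}\rangle\ge0$ and $\langle x,\xi_{S_j}\rangle\le0$. The centered version of $P_j$ is $\mu\xi_{S_j}$, where $\mu^2=N\nu_j(1-\nu_j)(\theta_j^+-\theta_j^-)^2$. The squared distance from $P_j$ to the feasible set is therefore $\mu^2(1-\langle\xi_S,\xi_{S_j}\rangle)/2$. Minimizing over $S$ gives (2). ∎

## S.3 Proof of Theorem 3

In the setting of Lemma 4, the Bayes error for testing $x$ against $y$ with equal priors is at least
$$\tfrac12\,\mathbb P(L>0)=\exp\{-(1+o(1))\mathrm{Ch}(x,y)\}.\tag{S.9}$$

**Part (a).** Theorem 2(a) holds along every admissible sequence, and $I_i\ge I_*$. This gives the upper bound.

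For the lower bound, fix $\lceil N/2\rceil$ rows that alone carry every pattern on at most $2K_0$ attributes at least $pN$ times. Uniform random rows do so with positive probability, by Hoeffding's inequality and $K\le N$. Draw the other rows independently and uniformly from a pair of profiles attaining $I_*$.

Given an estimator, relabel it to make the fewest errors on the fixed rows. Every nontrivial relabeling changes at least $pN$ fixed rows. So this choice is the best relabeling whenever the loss is below $p/2$. Its error fraction is therefore always at most $2/p$ times the loss. By (S.9), each random row is wrong with probability at least $\exp\{-(1+o(1))I_*\}$. The lower bound follows.

**Part (b).** If two supports differ, one contains an attribute that the other lacks. The first case in the proof of Lemma 1, together with Lemma 4, then gives $I_{\mathcal F}\ge cN\beta$. The lower bound is (S.9) for a minimizing pair.

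On $\{d\le d_*\}$, replacing $\mathbf A$ by $\hat{\mathbf A}$ changes the log-likelihood of any member of $\mathcal F$ by at most $w'=d_*\log(1/\kappa)=o(N\beta)$. Suppose the refit selects a member with support $S\ne S_j$, whose probability vector under $\mathbf A$ is $y$. Then the vector $x$ of cell means satisfies $D(x\|y)\le D(x\|P_j)+2w'$.

Jensen's inequality gives $(1-t)D(x\|P_j)+tD(x\|y)\ge\mathrm{Ch}(P_j,y)$ at the optimal $t$. Hence $D(x\|P_j)\ge I_{\mathcal F}-2w'$. By the method of types, this has probability at most $N^Ce^{-I_{\mathcal F}+2w'}$. The event $\{d>d_*\}$ is negligible by (S.6), provided that $I_{\mathcal F}\le CN\beta$.

To check this last bound, take a member of $\mathcal F$ whose support is not $[K]$. Some permutation of the attributes changes its support and preserves its set of probabilities. By Assumption 3 the two probability vectors are at squared distance at most $N\beta/\kappa^2$. So $I_{\mathcal F}\le CN\beta$. ∎

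## S.4 Proof of Theorem 4

In each case we construct a fit whose likelihood exceeds that of every fit with few wrong profiles. This suffices, because relabeling preserves the likelihood.

**Case (a).** Here $m\beta=o(K)$. Let $Z$ be the set of all-zero subjects, and choose one pure item $j_k$ for each $k<K$. Define $\mathbf A'$ by $a'_{iK}=I(i\notin Z)$ and, for $k<K$,
$$a'_{ik}=a_{ik}\quad(i\notin Z),\qquad a'_{ik}=r_{i,j_k}\quad(i\in Z).$$
Let $H$ be the binary entropy, and fit the items as follows.

- An item for attribute $k<K$, other than $j_k$, gets the support $\{k,K\}$ and its true parameters. Since $a'_{ik}a'_{iK}=a_{ik}$, its likelihood is the true one.
- Item $j_k$ gets the support $\{k\}$ and the probabilities $3/4$ and $1/4$. Its responses agree with column $k$ of $\mathbf A'$ on an expected fraction of at least $3/4$ of the subjects. Its expected gain over the true log-likelihood is at least $N\{H(2/3)-H(3/4)\}>0.07N$.
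- An item for attribute $K$ gets the constant probability $1/2$. Its expected loss is at most $N\beta$.

The total gain has mean at least $0.07N(K-1)-mN\beta\ge0.03NK$ and variance $O(NK)$. It exceeds $0.02NK$ with probability tending to one.

The profile matrices with at most $\varepsilon N$ wrong rows yield at most
$$\exp\{NH(\varepsilon)+\varepsilon NK\log2+CJ\log N\}\le e^{0.01NK}$$
possible fitted matrices, for a small constant $\varepsilon$. Here we used $J\log N=Km\log N=o(NK)$. By (S.1) and Markov's inequality, the probability that any of them gains $0.02NK$ is at most $e^{-0.01NK}$. The argument uses only $|\mathcal S_j|\le N^C$, so it also covers $B_j=\infty$.

**Case (b).** All items are pure. Lemma 2 therefore gives $\mathbb Ee^{\{\ell(\mathbf A')-\ell^*\}/2}\le e^{J/N}$ for every close $\mathbf A'$. There are at most $2^{NK}=e^{o(J)}$ such matrices, so
$$\max_{\mathbf A'\text{ close}}\ell(\mathbf A')\le\ell^*+o_P(J).\tag{S.10}$$

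Let $Z$ consist of $n=\lceil1/\beta\rceil$ all-one subjects. Form $\mathbf A''$ by replacing column $K$ of $\mathbf A$ with $I(i\notin Z)$.

Fit the items for attribute $K$ by the constant $1/2$. Relative to $\ell_j^*$, each loses a nonnegative amount. By the bound on the number of fits, (S.1) and Jensen's inequality, this loss has mean at most $N\beta+C\log N$. The total loss is $O_P(mN\beta)$, which is $o_P(J)$ because $N\beta\delta\to0$.

Now take an item for attribute $k<K$, and let $\tilde\theta^\pm$ be the parameters attaining $\ell_j^*$. Then $\tilde\theta^\pm=\theta^\pm+o_P(\sqrt\beta)$. Changing its support from $\{k\}$ to $\{k,K\}$ moves $Z$ to the lower class. This changes its log-likelihood by
$$\frac n2\log\frac{\tilde\theta^-(1-\tilde\theta^-)}{\tilde\theta^+(1-\tilde\theta^+)}+(\operatorname{logit}\tilde\theta^+-\operatorname{logit}\tilde\theta^-)\sum_{i\in Z}\left(\tfrac12-r_{ij}\right).$$
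Both products inside the logarithm equal $(1-\beta)/4+o_P(\beta)$, so the first term is $o_P(1)$. The difference of logits is at least $3\sqrt\beta$ with probability tending to one.

The sum over $Z$ is at least $\sqrt n/2$ with probability bounded away from zero. For large $n$ this follows from the central limit theorem, since its mean is $-n\sqrt\beta/2\ge-\sqrt n$. For bounded $n$, use the event that all $n$ responses are zero.

So the change is at least $1$ with probability at least $c$. Switch the support exactly when the change is positive. There are at least $J/2$ such items, and they are independent. Hence $\ell(\mathbf A'')\ge\ell^*+cJ/4$ with probability tending to one. By (S.10), no joint MLE is close. ∎

## S.5 Proofs of the Technical Lemmas

We first record how a maximized likelihood changes when one response is added. Put $g(s)=s\log s$. A class with $n$ responses, of which $s$ equal $r$, has unconstrained maximal log-likelihood $g(s)+g(n-s)-g(n)$. By the mean value theorem, $g(s+1)-g(s)=1+\log(s+\omega_s)$ with $\omega_s\in(0,1)$ and $\omega_0=1/e$. Adding one more response $r$ therefore multiplies the maximal likelihood by
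$$\frac{s+\omega_s}{n+\omega_n}=\{1+O(1/n)\}\,\pi(r),\qquad \pi(r)=\frac{s+\omega_s}{n+\omega_s+\omega_{n-s}}.\tag{S.11}$$
Here $\pi$ is a probability law on $\{0,1\}$. It satisfies $\pi(r)\ge1/\{e(n+2)\}$ and $\pi(r)=s/n+O(1/n)$.

**Proof of Lemma 1.** We find two patterns on at most $2K_0$ attributes that lie in one $S$-class and whose true response probabilities differ by at least $\sqrt\beta$.

First suppose that $|S|\le K_0$ and that some $k\in S_j\setminus S$ exists. Take the two profiles of Assumption 1, restricted to $S\cup S_j$. This covers the multi-parameter model, where $|S|\le|S_j|$.

In every other case the model is two-parameter and some $k\in S\setminus S_j$ exists. Take the two patterns with $\alpha_k=0$ that are all-one and all-zero on $S_j$.

Each pattern is carried by at least $pN/2$ subjects with $a_i'=a_i$. Every $y\in\mathcal M(\mathbf A',S)$ takes one common value on these two groups. So $\|y-P_j\|^2\ge pN\beta/4$. The second claim follows from (S.2) and $|\mathcal S_j|\le N^C$. ∎

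**Proof of Lemma 2.** By Lemma 1 and $d_j\le N$, the wrong supports contribute at most $N^{-2}e^{-c\beta d_j}$ to the expectation. It remains to bound $\mathbb EW$, where $W=e^{\{\ell_j(\mathbf A',S_j)-\ell_j^*\}/2}$.

Order the subjects so that the $d_j$ changed ones come last. The unchanged subjects have the same classes under both matrices, and they put at least $pN/2$ members in each class. Add the changed subjects one at a time. At the step for subject $i$, let $\pi_i$ and $\pi_i'$ be the laws in (S.11) for its class under $\mathbf A$ and under $\mathbf A'$. Both laws are determined by earlier responses.

In the two-parameter model, let $\Omega_0$ be the event that the class means under $\mathbf A$ are in the right order. In the multi-parameter model let $\Omega_0$ be the sure event. Hoeffding's inequality gives $\mathbb P(\Omega_0^c)\le e^{-cN\beta}$. Dropping the order constraint under $\mathbf A'$ can only increase $W$. So on $\Omega_0$,
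$$W\le e^{Cd_j/N}\prod_{i\text{ changed}}\sqrt{\pi_i'(r_{ij})/\pi_i(r_{ij})}.\tag{S.12}$$

Let $f_i$ be the true law of $r_{ij}$. Let $h_i$ be the distance $h$ between $\pi_i$ and $\pi_i'$, and put $\chi_i^2=\sum_r(f_i(r)-\pi_i(r))^2/\pi_i(r)$. Given the earlier responses, the $i$th factor in (S.12) has mean
$$\sum_r\sqrt{\pi_i\pi_i'}+\sum_r(f_i-\pi_i)\left(\sqrt{\pi_i'/\pi_i}-1\right)\le1-\frac{h_i^2}2+\chi_ih_i\le1-\frac{h_i^2}4+\chi_i^2,\tag{S.13}$$
by the Cauchy–Schwarz inequality.

Let $\Omega_i$ be the event that, for $r=0,1$,
$$|\pi_i(r)-f_i(r)|\le C_1\left\{\sqrt{f_i(r)\log N/N}+\log N/N\right\}.$$
This event is determined by earlier responses. Let $\Omega$ be the intersection of $\Omega_0$ and all the $\Omega_i$. By Bernstein's inequality, $\mathbb P(\Omega^c)\le N^{-\Lambda}$ for any prescribed constant $\Lambda$, if $C_1$ is large enough.

On $\Omega_i$ we have $\chi_i^2\le C\log^2N/N$. To see this, consider each $r$ separately. If $f_i(r)$ exceeds a large multiple of $\log N/N$, then $\pi_i(r)\ge f_i(r)/2$ and the term is $O(\log N/N)$. Otherwise its numerator is $O(\log^2N/N^2)$ and its denominator is at least $c/N$.

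Successive conditioning in (S.12) and (S.13) now gives
$$\mathbb E[WI_\Omega]\le e^{Cd_j\log^2N/N}.$$
By (S.2) and the Cauchy–Schwarz inequality, $\mathbb E[WI_{\Omega^c}]\le N^{(C_0-\Lambda)/2}$. Choose $\Lambda$ so that this is at most $N^{-2-16C_0}$. This proves the first bound.

Now let the item be pure. If $\beta d_j>16C_0\log N$, then (S.2) and (S.3) give
$$\mathbb EW\le N^{C_0}e^{-\beta d_j/8}\le e^{-\beta d_j/16},$$
because every possible rounded vector has at least $\min\{d_j,N-d_j,pN\}=d_j$ mismatches.

Suppose instead that $\beta d_j\le16C_0\log N$, so that $d_j=o(N)$. Let $\Delta\ge\sqrt\beta$ be the gap between the two true probabilities. Under $\mathbf A'$, subject $i$ joins the opposite class, in which only a fraction $o(1)$ of the members are mislabeled.

Add to $\Omega_i$ the requirement that $\pi_i'(1)$ be within $\Delta/3$ of the true probability of that class. By Hoeffding's inequality this fails with probability at most $2e^{-cN\beta}$, so the bound on $\mathbb P(\Omega^c)$ can be kept. On $\Omega_i$ we then have $h_i^2\ge\beta/4$ and $\chi_i^2=o(\beta)$. Thus $\mathbb E[WI_\Omega]\le e^{-\beta d_j/20}$, while $\mathbb E[WI_{\Omega^c}]\le N^{-2}e^{-\beta d_j}$. This proves the second bound. ∎

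**Proof of Lemma 3.** Put $\tau=x/N\le1/4$. Replace each optimal class probability $\theta$ under $\mathbf A'$ by $(1-2\tau)\theta+\tau$, which preserves the order constraint. Use these probabilities under $\mathbf A''$. An unchanged subject loses at most $-\log(1-2\tau)\le4\tau$ in log-likelihood. A changed subject loses at most $\log(1/\tau)$. Sum over the subjects, and then exchange the two matrices. ∎

**Proof of Lemma 4.** Let $\psi(t)=\log\mathbb Ee^{tL}$. Then $\psi(0)=\psi(1)=0$. For $t\in[0,2]$ the tilted Bernoulli probabilities stay away from $0$ and $1$, so $\psi''(t)\asymp V$. Hence $\mathrm{Ch}(x,y)=-\min\psi\asymp V$, and the minimizer lies in $(0,1)$. The upper bound is Markov's inequality at this minimizer.

For small $\eta$ there is $t\in(0,2)$ with $\psi'(t)=2\eta V$. Under the law tilted by $t$, Chebyshev's inequality gives $\eta V<L<3\eta V$ with probability at least $1/2$. Changing back to the original law,
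$$\mathbb P(L>\eta V)\ge\tfrac12e^{\psi(t)-6\eta V}\ge e^{-\mathrm{Ch}(x,y)-7\eta V}.\qquad∎$$

**Proof of Lemma 5.** Compute the class means of item $j$ under $\mathbf A$, leaving out subject $i$. Let $u_j$ and $v_j$ be their deviations from expectation in the classes of $\alpha$ and of $a_i$.

Call item $j$ *irregular* if $\Gamma_j\ge-2w$, or if any of its leave-one-out class means deviates by more than $\kappa\sqrt\beta/4$. These events are independent over $j$. By (S.8) and Hoeffding's inequality, each has probability at most $e^{-cN\beta}$. Let $U$ be the number of irregular items.

Since $V\le J\beta/\kappa^2$, (S.6) lets us restrict attention to $\{d\le d_*\}$. On this event a regular item has $\hat S_j=S_j$, by (S.7). Consider its class means under $\hat{\mathbf A}$, with subject $i$ removed or placed in any class. They differ from the means above by $O((d+1)/N)=o(\sqrt\beta)$. So they lie in $[\kappa/2,1-\kappa/2]$, and the order constraint is inactive.

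By (S.11) and Taylor expansion of the logarithm, the $j$th term of $\hat L-L$ equals
$$\sigma_ju_j-\sigma_j'v_j+O\{u_j^2+v_j^2+(d+1)/N\}.$$
Here $\sigma_j$ and $\sigma_j'$ are functions of $r_{ij}$, bounded by $1/\kappa$. For an irregular item the same formula holds with an extra error $O(\log N)$, by Lemma 3 with $x=1$. Therefore
$$|\hat L-L|\le\Big|\sum_j(\sigma_ju_j-\sigma_j'v_j)\Big|+C\sum_j(u_j^2+v_j^2)+\frac{CJ(d+1)}N+CU\log N.$$

Put $T=N\beta\delta$. Then $T\to\infty$ and $NV/J\ge T$. We bound the probability that each of the four terms exceeds $\eta V/4$.

1. Given the responses of subject $i$, the first sum is centered and sub-Gaussian with variance proxy $CJ/N$. The probability is at most $2e^{-c\eta^2TV}$.
2. Hoeffding's inequality gives $\mathbb Ee^{cN(u_j^2+v_j^2)}\le e$ for small $c$. The probability is at most $e^{J-c\eta NV}$, and $J\le NV/T$.
3. The event requires $d\ge c\eta NV/J$. This level lies in the range of (S.5), so the probability is at most $e^{-c\eta TV}$.
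4. For any fixed $\lambda>0$, we have $\mathbb Ee^{\lambda U\log N}\le\exp(JN^\lambda e^{-cN\beta})\le e^{J/N}\le e^V$. The probability is at most $e^{V-c\lambda\eta V}$.

With $\lambda$ large, each bound is eventually below $e^{-2\Lambda V}$. ∎

**Proof of Lemma 6.** Write $P=P_j$ and $G_S=G_{j,S}$. We use Pinsker's inequality $D(x\|y)\ge2\|x-y\|^2$, and the bound $D(x\|P)\le C\|x-P\|^2$, which follows from Assumption 3.

A constant vector has $G_S=0$, so Assumption 3 gives $\mathcal E_j\le CN\beta$. Conversely, suppose $G_S(x)\ge0$, and let $y$ be the best fit to $x$ in $\mathcal M(\mathbf A,S)$. Then $D(x\|y)\le D(x\|P)$, so $\|y-P\|^2\le2D(x\|P)$. Lemma 1 now gives $\mathcal E_j\ge cN\beta$.

For the second claim, let $S$ and $x$ attain $\mathcal E_j(-t)$. Then $D(x\|P)\le CN\beta$. In the multi-parameter model we may assume $S\not\subseteq S_j$. Otherwise we add to $S$ an attribute outside $S_j$, which keeps $S$ in $\mathcal S_j$ and does not decrease $G_S$.

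Define *blocks* of subjects as follows. In the multi-parameter model, a block consists of the subjects with a given pattern on $S\cap S_j$. In the two-parameter model there is a single block. Let $u$ be the vector of block means of $x$. Let $y$ and $z$ be the best fits to $x$ with supports $S$ and $S_j$. Then
$$G_S(x)=D(y\|u)-D(z\|u).\tag{S.14}$$

Every block contains an $S_j$-class that holds at least a fraction $p$ of each $S$-class in that block. In the multi-parameter model, any $S_j$-class in the block does so, by Assumption 2. In the two-parameter model with $S\subsetneq S_j$, the lower $S_j$-class does. In the remaining case, take an $S_j$-class holding at least half of the upper $S$-class. It also contains at least $pN$ subjects who lack a given attribute in $S\setminus S_j$, and these lie in the lower $S$-class.

Restrict the divergence to these $S_j$-classes. Since $u$ is the best block-constant fit to $y$, we obtain
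$$G_S(y)=\min_{z'\in\mathcal M(\mathbf A,S_j)}D(y\|z')\ge pD(y\|u).\tag{S.15}$$
Fix $\eta\in(0,1/4)$. We construct a point $x'$ that is feasible for $\mathcal E_j(t)$.

*Case 1: $D(y\|u)\ge\eta N\beta$.* Put $s=2t/(p\eta N\beta)=o(1)$ and $x'=(1-s)x+sy$. The function
$$v\mapsto\ell(v;y)-\max_{z'\in\mathcal M(\mathbf A,S_j)}\ell(v;z')$$
is concave. It is at most $G_S$, with equality at $x$ and at $y$. By (S.15),
$$G_S(x')\ge(1-s)G_S(x)+sG_S(y)\ge t.$$
The vector $y$ is obtained by averaging $x$ over a partition, and $x$ is within $C\sqrt{N\beta}$ of the constant vector at the mean of $P$. Hence $D(y\|P)\le CN\beta$. By convexity, $D(x'\|P)\le D(x\|P)+o(N\beta)$.

*Case 2: $D(y\|u)<\eta N\beta$.* By (S.14), $D(z\|u)\le2\eta N\beta$. So $\|z-u\|^2\le\eta N\beta$.

We also have $D(z\|P)\le D(x\|P)$. When $z$ consists of the class means, this is Jensen's inequality. Pooling two wrongly ordered means increases the entropy and moves mass to the class with the larger true probability. It therefore decreases the divergence further.

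In the two-parameter model, replace $S$ by a singleton different from $S_j$. In either model, form $x'$ by shifting $u$ by $\sqrt{\eta\beta}$ on one $S$-class. Choose the class and the sign so that $x'\in\mathcal M(\mathbf A,S)$. Some $S_j$-class contains at least $pN$ shifted and at least $pN$ unshifted subjects. Pinsker's inequality then gives $G_S(x')\ge p\eta N\beta\ge t$. Moreover $\|x'-z\|^2\le4\eta N\beta$.

For every $\tau>0$ there is a constant $C_\tau$ such that
$$D(x'\|P)\le(1+\tau)D(z\|P)+C_\tau\|x'-z\|^2.$$
It suffices to check this in one coordinate. Write $D(v\|P_i)=(v-P_i)^2\phi(v,P_i)$, where $\phi$ is continuous and positive on $[0,1]\times[\kappa,1-\kappa]$. If $|x_i'-z_i|$ is at most a small multiple of $|z_i-P_i|$, uniform continuity of $\phi$ gives the bound with the first term alone. Otherwise the second term alone suffices.

Thus in Case 2 we have $D(x'\|P)\le D(x\|P)+(C\tau+4C_\tau\eta)N\beta$. Combine the two cases, let $\eta\to0$, and then let $\tau\to0$. This gives $\mathcal E_j(t)\le\mathcal E_j(-t)+o(N\beta)$. Since $\mathcal E_j(\cdot)$ is nondecreasing, the lemma follows. ∎
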